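# Auto-Optimisation Control without Persistent Excitation: Exact Convergence and a Sharp Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In auto-optimisation control, a known linear plant is steered to the maximiser of a linearly parameterised reward that is measured in noise. Li, Chen, Yang and Yan showed that dual control for exploration and exploitation brings the output to a neighbourhood of the optimum, provided the closed loop is persistently exciting. This paper removes that hypothesis by redesigning the reference generator. We assume a $C^2$ reward whose only stationary point is a nondegenerate, well-separated maximum, i.i.d. zero-mean noise of variance at most $\sigma^2$, and the usual controllability and regulator conditions. The output then converges to the optimum almost surely and in mean square. The reward lost at time $k$ is almost surely at most $(2\sigma\sqrt d+o(1))\sqrt{\log\log k/k}$, where $d$ counts the directions of the reward gradient that the reward value at the optimum leaves undetermined. For Gaussian noise of variance $\sigma^2$ and $d\ge1$, no causal controller improves the constant $2\sigma\sqrt d$ outside a Lebesgue null set of parameters. In the same setting we determine the exact trade-off between this pathwise constant and the cumulative loss, measured in probability. In particular, an expected cumulative loss of order $\sqrt k$ rules out the optimal pathwise rate.

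***Note to Practitioners.*** A plant must be moved off its estimated optimum to learn where the optimum is. Large moves waste reward directly, and small moves leave the estimate unreliable. For a fixed environment, this paper identifies the probing amplitude that minimises the long-run peak loss, which is optimal under Gaussian noise. The results are asymptotic, and the schedule is chosen to make the proofs simple. Drifting parameters and actuator limits are not treated.

## I. Introduction

Many plants have no setpoint known in advance. The best voltage of a solar panel, for example, depends on conditions that must be inferred from the power it delivers. The controller has to find the optimal operating condition and keep the plant there. These tasks conflict, because a plant at rest reveals the reward at one point only.

Dual control for exploration and exploitation (DCEE) was introduced for source search in [2] and extended to general auto-optimisation by Li, Chen, Yang and Yan [1]. Their main result [1, Theorem 3] assumes persistent excitation (PE) and a step-size condition. It concludes that the output of a linear plant converges to a neighbourhood of the optimum. With two or more unknown parameters, this cannot be sharpened while PE is kept, since a convergent output is not persistently exciting (Remark 1). The recent work [3] accelerates the DCEE computation and leaves closed-loop convergence open.

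Several other literatures address the same conflict. For static linearly parameterised rewards, Pronzato [4] proved strong consistency and convergence of the average reward. Finite-difference stochastic approximation [5], [6] has well-developed almost sure rates [7], and the order $(\log\log k/k)^{1/4}$ obtained below for the tracking error is natural for such schemes. Cumulative loss of order $\sqrt k$ is unavoidable in related bandit and pricing problems [8], [9], and Gradina [10] finds the sharp constant in a scalar probing model. Guarantees on every action played are studied in [11]. For time-uniform estimation, a factor $\log\log k$ is known to be necessary [12], [13]. To our knowledge, none of this work determines how small the loss at the *actual operating point* can be kept for all large times.

This paper answers that question. Put $a_k=(\log\log k/k)^{1/4}$ and $\nu=\sigma\sqrt d$, with $d$ defined in (4). There are three main results.

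1. Under Assumptions 1–3 below, and without PE, the output converges to the optimum for every admissible parameter. Its loss is almost surely at most $(2\nu+o(1))a_k^2$ (Theorem 2).
2. For Gaussian noise and almost every parameter with $d\ge1$, no causal controller has a smaller constant than $2\nu$ (Theorem 3).
3. In that Gaussian setting, if the cumulative loss is held to $(\rho+o(1))ka_k^2$ in probability, with $0<\rho\le\nu$, the best pathwise constant is exactly $(\rho+\nu)^2/(2\rho)$ (Corollary 1).

The stabilising feedback is that of [1]. The reference generator is different: it probes explicitly, in directions computed from the current belief. No claim is made about the gradient law of [1] itself.

Section II states the problem. Section III develops the reference generator, and Section IV applies it to linear systems. Section V proves the matching performance limit. Section VI specialises the results to maximum power point tracking (MPPT), and Section VII concludes.

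## II. Problem Statement

### A. Dual Control Reformulation

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)\in\mathbb R^q,\tag{1}$$
with known matrices, a deterministic initial state and a measured state. The reward and its measurement are
$$J(\theta,y)=\phi_0(y)+\phi(y)^{\mathsf T}\theta,\qquad \mathcal J(k)=J(\theta^*,y(k))+v(k).$$
The functions $\phi_0,\phi$ are known, and $\theta^*$ is an unknown point of a known open set $\Theta\subset\mathbb R^m$. Derivatives of $J$ are taken in $y$.

A *causal controller* chooses $u(k)$ as a Borel function of $\mathcal J(0),\dots,\mathcal J(k)$ and of an independent random seed. Thus $y(k)$ is determined by the seed and the measurements before time $k$. We write $\mathbb P_\theta$ for the law of the closed loop when $\theta^*=\theta$.

**Assumption 1.** The $v(k)$ are i.i.d., with mean zero and variance at most $\sigma^2$, where $\sigma>0$ is known.

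**Assumption 2.** The functions $\phi_0,\phi$ are $C^2$ on $\mathbb R^q$. For each $\theta\in\Theta$, $J(\theta,\cdot)$ has exactly one stationary point $l(\theta)$, the matrix $H(\theta)=-\nabla^2J(\theta,l(\theta))$ is positive definite, and
$$\sup_{\|y-l(\theta)\|\ge\epsilon}J(\theta,y)<J(\theta,l(\theta))\quad\text{for every }\epsilon>0.$$

**Assumption 3.** The pair $(A,B)$ is controllable, and $\begin{bmatrix}A-I&B\\C&0\end{bmatrix}$ has full row rank.

**Remark 1.** Assumptions 1 and 3 are those of [1]. Assumption 2 covers $C^2$ concave rewards with a nondegenerate maximum, and it does not require concavity. The PE hypothesis of [1] requires $\sum_{k=t}^{t+T}\phi(y(k))\phi(y(k))^{\mathsf T}$ to be uniformly positive definite in $t$. If $y(k)$ converges, this matrix tends to one of rank at most one. So PE excludes exact convergence whenever $m\ge2$.

Let $D(y)=\partial\phi/\partial y\in\mathbb R^{m\times q}$. By the implicit function theorem and uniqueness of the stationary point, $l$ is $C^1$, with Jacobian $H(\theta)^{-1}D(l(\theta))^{\mathsf T}$. We write $r^*=l(\theta^*)$, $H=H(\theta^*)$ and $\|y\|_H^2=y^{\mathsf T}Hy$.

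The instantaneous and cumulative losses are
$$\Delta_\theta(y)=J(\theta,l(\theta))-J(\theta,y),\qquad R(k)=\sum_{t<k}\Delta_{\theta^*}(y(t)).$$
By Taylor's theorem,
$$\Delta_{\theta^*}(y)=\big(\tfrac12+o(1)\big)\|y-r^*\|_H^2\quad\text{as }y\to r^*.\tag{2}$$
Set $a_k=(\log\log k/k)^{1/4}$ for $k\ge16$, and $a_k=a_{16}$ otherwise. This sequence is nonincreasing, $k^{1/4}a_k$ is nondecreasing, and $\sum_{t<k}a_t^2\sim2ka_k^2$. Performance is measured by
$$\Lambda=\limsup_{k\to\infty}\frac{\Delta_{\theta^*}(y(k))}{a_k^2},\qquad \rho=\inf\Big\{\rho'>0:\ \mathbb P_{\theta^*}\big(R(k)>\rho'ka_k^2\big)\to0\Big\}.\tag{3}$$
The *pathwise index* $\Lambda$ is a random variable, and the *cumulative index* $\rho$ is a number. Both may be infinite.

### B. Directions That Require Active Learning

Resting at $r^*$ reveals $\phi(r^*)^{\mathsf T}\theta^*$. The gradient errors that remain possible form the subspace
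$$V=\{D(r^*)^{\mathsf T}h:\ \phi(r^*)^{\mathsf T}h=0\}.$$
Define
$$d=\dim V=\operatorname{rank}[\phi(r^*),D(r^*)]-\operatorname{rank}\phi(r^*),\qquad \nu=\sigma\sqrt d.\tag{4}$$
We write $d(\theta)$ to show the dependence on the parameter. Directions that are invisible under optimal operation play a similar role in the regret bounds of [14].

The following calculation is motivation only. Suppose the controller probes the $d$ directions evenly, at $H$-distance $\beta a_k$ from its estimate. The law of the iterated logarithm then gives peak estimation errors of size $\nu a_k/\beta$. The peak distance from the optimum is therefore $(\beta+\nu/\beta)a_k$. This is a pathwise counterpart of the two-term DCEE objective in [1], and it is smallest at $\beta^2=\nu$.

## III. Reference Generation for a Single Integrator

### A. Algorithm Development

We generate a reference $\xi(k)$, starting from $\xi(0)=0$. The single integrator $y(k+1)=y(k)+u(k)$ follows it with $u(k)=\xi(k)-y(k)$.

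Fix a design parameter $\gamma\in(0,1]$ and an initial estimate $\theta_0\in\Theta$, and let $r_1=l(\theta_0)$. Put $p=q!$ and $\varepsilon_j=(\log(j+2))^{-1/2}$. Let $\mathcal S\subset\mathbb R^q$ consist of $0$, all sums of two possibly equal coordinate vectors, and the negatives of these sums.

Time is divided into rounds $j=1,2,\dots$. Round $j$ starts at time $k_j$, with $k_1=1$, and has a nominal optimum $r_j$. Write $b_j=a_{k_j}$.

*1) Probing directions.* Apply Gram–Schmidt to $\phi(r_j),\partial_1\phi(r_j),\dots,\partial_q\phi(r_j)$, in this order. Discard a vector if its component orthogonal to those already retained has length at most $j^{-1/4}$. Let $h_1,\dots,h_{d_j}$ be the unit vectors produced by the retained derivatives.

The vectors $D(r_j)^{\mathsf T}h_i$ are independent, since their coordinates at the retained indices form a triangular matrix with nonzero diagonal. With $H_j=H(\theta_{j-1})$, apply Gram–Schmidt to the vectors $H_j^{-1}D(r_j)^{\mathsf T}h_i$ in the inner product defined by $H_j$. Scale the results by $(\gamma\sigma\sqrt{d_j})^{1/2}$, and repeat each $p/d_j$ times. This gives the columns of $W_j\in\mathbb R^{q\times p}$. If $d_j=0$, set $W_j=0$.

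*2) Schedule.* In a fixed order, the reference visits

- the $2p$ *main points* $r_j\pm b_jw$, where $w$ runs over the columns of $W_j$, each for $j^7$ recorded steps;
- the *survey points* $r_j+j^{-2}s$, $s\in\mathcal S$, each for $\lceil\varepsilon_jj^7\rceil$ recorded steps.

Each visit begins with a linear ramp of $j$ steps from the preceding point, followed by $j$ steps of waiting. These steps are not recorded.

The timetable is deterministic. With $\Omega_j=\sum_{i\le j}i^7b_i^2$, summation of regularly varying sequences gives
$$\begin{gathered}k_j\sim\frac{pj^8}{4},\qquad b_j\asymp j^{-2}(\log\log j)^{1/4},\qquad \frac{b_j}{b_{j+1}}=1+O(1/j),\\ \Omega_j\sim\frac{k_jb_j^2}{p},\qquad \sum_{i\le j}i^7b_i^3\sim2\Omega_jb_j.\end{gathered}\tag{5}$$

*3) Estimation.* The *residual* of a visit is the average of $\mathcal J(k)-J(\theta,y(k))$ over its recorded steps. For round $i$, let $\mathcal M_i^\pm(\theta)\in\mathbb R^p$ collect the main residuals, and let $\mathcal E_{i,s}(\theta)$ be the survey residuals. With $T_j=\sum_{i\le j}\varepsilon_i/i\to\infty$, define
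$$\begin{aligned}\mathcal P_j&=\sum_{i\le j}i^5\sum_{s\in\mathcal S}\mathcal E_{i,s}^2,\\ \mathcal Q_{j,s}&=\frac1{T_j}\sum_{i\le j}\frac{\varepsilon_i}{i}\,i^4\big(\mathcal E_{i,s}+\mathcal E_{i,-s}-2\mathcal E_{i,0}\big),\\ S_j&=\frac1{2\Omega_j}\sum_{i\le j}i^7b_i\big(\mathcal M_i^+-\mathcal M_i^-\big).\end{aligned}$$
These measure the misfit in value, curvature and slope. Introduce the penalty
$$\Gamma(\theta)=\|\theta\|^2+\frac1{\operatorname{dist}(\theta,\mathbb R^m\setminus\Theta)}+\|l(\theta)\|^4+\|H(\theta)^{-1}\|^2,$$
whose second term is zero if $\Theta=\mathbb R^m$. It is continuous, and its sublevel sets are compact subsets of $\Theta$. The fitting criterion is
$$\mathcal L_j(\theta)=\Gamma(\theta)+\mathcal P_j(\theta)+T_j^{1/2}\sum_{s\in\mathcal S}\mathcal Q_{j,s}(\theta)^2+b_j^{-2}\|S_j(\theta)\|^2.$$
Choose $\theta_j\in\Theta$ measurably with $\mathcal L_j(\theta_j)<\inf_\Theta\mathcal L_j+1$, for instance the first such rational point in a fixed enumeration.

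*4) Update.* With $\operatorname{sat}(z)=z/\max\{1,\|z\|\}$, set
$$r_{j+1}=l(\theta_j)+\operatorname{sat}\big(F_jS_j(\theta_j)\big),\qquad F_j=\frac{\sqrt{d_j}}{p\gamma\sigma}W_j.\tag{6}$$

**Remark 2.** The second term of (6) is a one-step correction in the sense of Le Cam [15, Sec. 5.7]. Estimating curvature by second differences is familiar from adaptive stochastic approximation [6]. The survey points cost nothing to leading order, because their amplitude is $o(b_j)$ and their share of time vanishes.

### B. Convergence Analysis

In this section the plant enters only through the following property.

> **(T)** On any path where $\xi$ is bounded, there are $c<\infty$ and $\varsigma\in(0,1)$ such that $\|y(k)-\xi(k)\|\le c\varsigma^i$ at all recorded steps of round $i$, for every $i$.

The single integrator satisfies (T) with zero error. We first examine the statistics at the true parameter. Put $N_j=S_j(\theta^*)$.

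**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) $\mathbb E\|N_j\|^2\le p\sigma^2/(2\Omega_j)$, and $\limsup_j\|N_j\|/b_j\le\sigma\sqrt p$ almost surely.*

*(b) $\sup_j\mathbb E\mathcal L_j(\theta^*)<\infty$, and $\sup_j\mathcal L_j(\theta^*)<\infty$ almost surely.*

*Proof.* At $\theta^*$, the residuals are averages of the noise over disjoint deterministic sets of times. This gives the moment bound in (a).

Pair the recorded steps at opposite main points. Each coordinate of $\Omega_jN_j$ then has the form $\sum_{i\le j}b_i(Z(m_i)-Z(m_{i-1}))$. Here $m_i=\sum_{t\le i}t^7$, and $Z$ is a random walk with centred i.i.d. steps of variance $\sigma_1^2\le\sigma^2/2$. The $p$ walks are independent.

Strassen's invariance principle [16] states that such a walk can be coupled with a Brownian motion $\mathcal W$ so that $Z(n)-\sigma_1\mathcal W(n)=o(\sqrt{n\log\log n})$ almost surely. At $n=m_i$ this error is $o(i^8b_i^2)$. By summation by parts and (5), replacing $Z$ by $\sigma_1\mathcal W$ changes $\Omega_jN_j$ by
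$$o(j^8b_j^3)+\sum_{i<j}(b_i-b_{i+1})\,o(i^8b_i^2)=o(\Omega_jb_j).$$
The resulting Gaussian sequence has the law of $\sigma_1$ times a $p$-dimensional Brownian motion sampled at the times $\Omega_j$. By the Brownian law of the iterated logarithm, its norm is at most $(\sigma+o(1))\sqrt{\Omega_j\log\log\Omega_j}$. Since $\log\log\Omega_j\sim k_jb_j^4\sim p\Omega_jb_j^2$, part (a) follows.

For (b), the increasing sequence $\mathcal P_j(\theta^*)$ has mean at most $|\mathcal S|\sigma^2\sum_i(\varepsilon_ii^2)^{-1}<\infty$. Next, $T_j\mathcal Q_{j,s}(\theta^*)$ is a sum of independent centred terms with variances at most $6\sigma^2\varepsilon_i/i$. Hence $T_j^{1/2}\mathcal Q_{j,s}(\theta^*)^2$ has bounded mean. Since $\sum_i(\varepsilon_i/i)T_i^{-3/2}<\infty$, Kolmogorov's convergence criterion and Kronecker's lemma show that it tends to zero almost surely. The last term of $\mathcal L_j$ is controlled by (a) and $\Omega_jb_j^2\to\infty$. ∎

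**Theorem 1.** *Let Assumptions 1 and 2 and property (T) hold. For every $\theta^*\in\Theta$, almost surely, $W_j$ converges to a matrix whose columns have $H$-norm $\sqrt{\gamma\nu}$, and*
$$\|r_{j+1}-r^*\|_H\le\sqrt{\nu/\gamma}\,\frac{\|N_j\|}{\sigma\sqrt p}+o(b_j)\le\big(\sqrt{\nu/\gamma}+o(1)\big)b_j.\tag{7}$$

*Proof.* Fix a path on which the almost sure statements of Lemma 1 hold. Constants may depend on this path.

*Step 1: boundedness.* The numbers $\mathcal L_j(\theta_j)\le\mathcal L_j(\theta^*)+1$ are bounded. Hence $\theta_j$ stays in a compact subset of $\Theta$, the sequences $r_j$, $W_j$ and $\xi(k)$ are bounded, and
$$S_j(\theta_j)=O(b_j),\qquad r_{j+1}-l(\theta_j)=O(b_j).\tag{8}$$
Let $f_j(y)=\phi(y)^{\mathsf T}(\theta^*-\theta_j)$. On bounded sets, the first and second derivatives of the $f_j$ are uniformly bounded and equicontinuous.

Consider a visit to a point $z$ in round $i\le j$. By (T), uniformly in $j$,
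$$(\text{residual at }\theta_j)-(\text{residual at }\theta^*)=f_j(z)+O(\varsigma^i).\tag{9}$$
Both $\mathcal P_j(\theta_j)$ and $\mathcal P_j(\theta^*)$ are bounded, so $|f_j(r_i+i^{-2}s)|\le ci^{-5/2}$ for all $s\in\mathcal S$. As $\mathcal S$ contains $0$ and spans $\mathbb R^q$, Taylor's theorem gives
$$|f_j(r_i)|\le ci^{-5/2},\qquad\|\nabla f_j(r_i)\|\le ci^{-1/2}\qquad(i\le j).\tag{10}$$

*Step 2: convergence.* Suppose $r_{j_n}\to\bar r$ along a subsequence. Take $i=j_n$ and $j=j_{n+1}-1\ge i$ in the identity
$$\nabla J(\theta^*,r_i)=\nabla f_j(r_i)+\nabla J(\theta_j,r_i).$$
The first term tends to zero by (10). So does the second, because $\nabla J(\theta_j,l(\theta_j))=0$ and, by (8), both $r_i$ and $l(\theta_j)$ tend to $\bar r$. Thus $\bar r$ is stationary for $J(\theta^*,\cdot)$, and $\bar r=r^*$. Consequently $r_j\to r^*$ and $l(\theta_j)\to r^*$.

*Step 3: curvature and a preliminary rate.* By (9), Step 2 and equicontinuity,
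$$\mathcal Q_{j,s}(\theta_j)-\mathcal Q_{j,s}(\theta^*)=s^{\mathsf T}\nabla^2f_j(r^*)s+\frac1{T_j}\sum_{i\le j}\frac{\varepsilon_i}{i}\delta_{i,j},$$
where $\sup_j|\delta_{i,j}|\to0$ as $i\to\infty$. The left side is $O(T_j^{-1/4})$, and the weighted average tends to zero. A symmetric matrix is determined by its quadratic form on $\mathcal S$. Therefore $\eta_j:=\|\nabla^2f_j(r^*)\|\to0$, and $H_j\to H$.

Put $g_j=\nabla f_j(r^*)=-\nabla J(\theta_j,r^*)$. Let $\omega$ be a common modulus of continuity of the $\nabla^2f_j$ on a ball containing all the points considered. On that ball,
$$\|\nabla f_j(y)-g_j\|\le\big(\eta_j+\omega(\|y-r^*\|)\big)\|y-r^*\|.\tag{11}$$
Expanding $\nabla J(\theta_j,l(\theta_j))=0$ about $r^*$ gives
$$l(\theta_j)-r^*=-(H^{-1}+o(1))g_j.\tag{12}$$
By (10) and (11), $\|g_j\|\le cj^{-1/2}+o(\|r_j-r^*\|)$. With (8) and (12), this yields
$$\|r_{j+1}-r^*\|\le cj^{-1/2}+\tfrac12\|r_j-r^*\|$$
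for large $j$. Hence $r_j-r^*=O(j^{-1/2})$.

*Step 4: the probing directions.* Compare the thresholded Gram–Schmidt process at $r_j$ with the exact process at $r^*$. The functions $\phi$ and $D$ are locally Lipschitz. By induction over the $q+1$ input vectors, the two orthogonal components differ by $O(j^{-1/2})$ at each stage. So, for large $j$, the threshold $j^{-1/4}$ discards precisely the vectors whose exact component is zero.

It follows that $d_j=d$ eventually. The $h_i$ converge to an orthonormal basis of the part of the column space of $[\phi(r^*),D(r^*)]$ orthogonal to $\phi(r^*)$. The matrix $D(r^*)^{\mathsf T}$ maps this basis to a basis of $V$.

Thus $W_j\to W$ and $F_j\to F$. If $d\ge1$, the columns of $H^{1/2}W/\sqrt{\gamma\nu}$ are an orthonormal basis of $H^{-1/2}V$, repeated $p/d$ times. Then $H^{1/2}WW^{\mathsf T}H^{1/2}$ is $p\gamma\nu/d$ times the orthogonal projector onto $H^{-1/2}V$, and
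$$FW^{\mathsf T}g=H^{-1}g\quad(g\in V),\qquad\|H^{1/2}F\|=\frac{\sqrt{\nu/\gamma}}{\sigma\sqrt p}.\tag{13}$$
If $d=0$, then $W=F=0$ and $V=\{0\}$, so (13) still holds.

*Step 5: the sharp rate.* Let $X_j=1+\max_{i\le j}\|r_i-r^*\|/b_i$. For a column $w$ of $W_i$, the mean value theorem and (11) give
$$\tfrac12\big[f_j(r_i+b_iw)-f_j(r_i-b_iw)\big]=b_iw^{\mathsf T}g_j+O\big((\eta_j+\eta_i')b_i^2X_j\big),$$
where $\eta_i'\to0$. Insert this and (9) into the definition of $S_j$. The weighted average $\Omega_j^{-1}\sum_{i\le j}i^7b_i^2W_i$ tends to $W$. By the last relation in (5), the remainders contribute $o(b_jX_j)$. The tracking errors contribute $O(\Omega_j^{-1})=o(b_j)$. Therefore
$$S_j(\theta_j)=N_j+(W+o(1))^{\mathsf T}g_j+o(b_jX_j).\tag{14}$$

Since $g_j\to0$, (10) and (11) also give
$$\phi(r^*)^{\mathsf T}(\theta^*-\theta_j)=f_j(r^*)=O(j^{-5/2})+o(\|r_j-r^*\|)=o(b_jX_j).$$
Projecting $\theta^*-\theta_j$ onto $\phi(r^*)^\perp$ shows that $\operatorname{dist}(g_j,V)=o(b_jX_j)$. Multiply (14) by $F$ and use (13):
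$$FS_j(\theta_j)=FN_j+H^{-1}g_j+o(\|g_j\|)+o(b_jX_j).\tag{15}$$
Both $S_j(\theta_j)$ and $N_j$ are $O(b_j)$, so $\|g_j\|=O(b_j)+o(b_jX_j)$.

The saturation in (6) is eventually inactive. Adding (12) and (15), the leading terms in $g_j$ cancel, and
$$r_{j+1}-r^*=FN_j+o(b_jX_j).$$
Hence $X_{j+1}\le\max\{X_j,\,c+X_j/2\}$ for large $j$, so $X_j$ is bounded. Now (7) follows from (13) and Lemma 1(a). ∎

## IV. Dual Control for Linear Systems

Under Assumption 3, the regulator equations $(A-I)\Psi+BG=0$ and $C\Psi=I$ are solvable [17]. Choose $K$ with $A-BK$ Schur stable. As in [1], apply
$$u(k)=-Kx(k)+(G+K\Psi)\xi(k),\tag{16}$$
now with the reference of Section III-A.

**Lemma 2.** *Under Assumption 3, there are deterministic $c<\infty$ and $\varsigma\in(0,1)$ such that*
$$\|y(k)-\xi(k)\|\le c\varsigma^k+c\sum_{t<k}\varsigma^{k-1-t}\|\xi(t+1)-\xi(t)\|.\tag{17}$$
*In particular, (T) holds.*

*Proof.* The variable $\bar x=x-\Psi\xi$ satisfies $y-\xi=C\bar x$ and
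$$\bar x(k+1)=(A-BK)\bar x(k)-\Psi(\xi(k+1)-\xi(k)).$$
Iteration gives (17). At a recorded step of round $i$, the last $i$ increments of $\xi$ vanish, which gives (T). ∎

**Theorem 2.** *Let Assumptions 1–3 hold, and apply (16) with $\gamma\in(0,1]$. For every $\theta^*\in\Theta$:*

*(a) $y(k)\to r^*$ almost surely, and $\mathbb E\|y(k)-r^*\|^2\to0$.*

*(b) Almost surely, $\|y(k)-r^*\|=O(a_k)$ and*
$$\Lambda\le\frac{(1+\gamma)^2}{2\gamma}\,\sigma\sqrt d.$$
*In particular, $\gamma=1$ gives $\Lambda\le2\sigma\sqrt d$.*

*(c) $R(k)/(ka_k^2)\to\gamma\sigma\sqrt d$ in probability.*

*Proof.* Let $\chi=\sqrt{\gamma\nu}+\sqrt{\nu/\gamma}$. By Theorem 1 and $j^{-2}=o(b_j)$, every point visited in round $j$ lies within $H$-distance $(\chi+o(1))b_j$ of $r^*$. By convexity the same holds along the ramps. The increments of $\xi$ in round $j$ are $O(b_j/j)$, and $a_k/b_j\to1$ uniformly over that round. So $\xi(k+1)-\xi(k)=o(a_k)$.

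Splitting the sum in (17) at $t=k/2$ gives $y(k)-\xi(k)=o(a_k)$. Hence
$$\limsup_k\|y(k)-r^*\|_H/a_k\le\chi.$$
With (2), this proves (b) and the almost sure convergence in (a).

Every point $z$ visited in round $j$ satisfies $\|z\|^4\le c(1+\Gamma(\theta_{j-1}))$ with deterministic $c$. Also $\Gamma(\theta_j)\le\mathcal L_j(\theta^*)+1$, so Lemma 1(b) gives $\sup_k\mathbb E\|\xi(k)\|^4<\infty$. By (17) and Minkowski's inequality, $\sup_k\mathbb E\|y(k)\|^4<\infty$. Uniform integrability completes (a).

For (c), the loss at a recorded step of a main visit in round $i$ is, by (2) and (7),
$$\tfrac12\gamma\nu b_i^2+O(b_i\|N_{i-1}\|)+o(b_i^2).$$
The round has $2pi^7$ such steps. It has $o(i^7)$ other steps, each with loss $O(b_i^2)$. If $k$ lies in round $j$, then
$$R(k)=p\gamma\nu\Omega_j+o(\Omega_j)+O\Big(\sum_{2\le i\le j}i^7b_i\|N_{i-1}\|\Big)$$
almost surely. Lemma 1(a) gives $\mathbb E\|N_{i-1}\|=O(\Omega_{i-1}^{-1/2})=o(b_i)$, so the last sum is $o(\Omega_j)$ in probability. Finally, $p\Omega_j\sim ka_k^2$. ∎

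## V. Performance Limit for All Controllers

For $d\ge1$, define
$$\Lambda^*(\rho)=\inf_{0<\beta^2\le\rho}\frac12\Big(\beta+\frac\nu\beta\Big)^2=\begin{cases}+\infty,&\rho=0,\\ (\rho+\nu)^2/(2\rho),&0<\rho\le\nu,\\ 2\nu,&\nu\le\rho\le\infty.\end{cases}$$
We show that $\Lambda\ge\Lambda^*(\rho)$. The first lemma is deterministic. It says that a trajectory which stays too close to the optimum must, in every long window, be far from some alternative optimum that its own data hardly distinguish from the true one.

**Lemma 3.** *Let $U\subset\mathbb R^q$ be a subspace of dimension $d\ge1$. Let $\sigma_0,\rho_1,\chi>0$ satisfy*
$$\chi<\min_{0<\beta\le\sqrt{\rho_1}}\big(\beta+\sigma_0\sqrt d/\beta\big).\tag{18}$$
*There are positive integers $L,n_0$ with the following property. Suppose that $n\ge n_0$ and that $z_0,z_1,\dots\in\mathbb R^q$ satisfy*
$$\|z_k\|\le\chi a_k,\qquad\sum_{t<k}\|z_t\|^2\le2\rho_1ka_k^2\qquad\text{for all }k\in\mathcal I_n:=[2^n,2^{n+L}].\tag{19}$$
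*Then there are $k\in\mathcal I_n$ and $e\in U$ with $\|e\|\le2\chi$ such that*
$$\sum_{t<k}(e^{\mathsf T}z_t)^2\le2\sigma_0^2ka_k^2,\qquad\|z_k-a_ke\|>\chi a_k.\tag{20}$$

*Proof.* Projection onto $U$ preserves (19) and each $e^{\mathsf T}z_t$, and it does not increase $\|z_k-a_ke\|$. So we may take $U=\mathbb R^q=\mathbb R^d$. Suppose the conclusion fails, and put
$$\zeta_k=\frac{z_k}{a_k},\qquad M_k=\frac1{2ka_k^2}\sum_{t<k}z_tz_t^{\mathsf T},\qquad\mathcal O_k=\{e:e^{\mathsf T}M_ke\le\sigma_0^2\}.$$
Let $k\in\mathcal I_n$. If $\mathcal O_k$ contained a vector with $\chi<\|e\|\le2\chi$, one of $\pm e$ would satisfy (20). So the convex symmetric set $\mathcal O_k$ lies in the ball of radius $\chi$. Thus the eigenvalues of $M_k$ lie in $[\sigma_0^2/\chi^2,\rho_1]$, and
$$\operatorname{tr}M_k\le\rho_1,\qquad\|\zeta_k+e\|\le\chi\quad(e\in\mathcal O_k).\tag{21}$$

Choose $\chi'>\chi$ that still satisfies (18). On $[\sigma_0^2/\chi^2,\rho_1]$, the function
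$$\psi(\mu)=(\chi'-\sigma_0\mu^{-1/2})^{-2}$$
is positive, continuous and decreasing. We claim that
$$\zeta_k^{\mathsf T}\psi(M_k)\zeta_k\le(\chi/\chi')^2,\qquad\operatorname{tr}\big(M_k\psi(M_k)\big)>1.\tag{22}$$

For the first inequality, put $\Sigma=\sigma_0M_k^{-1/2}$. Write $\zeta_k=\alpha(\chi'I-\Sigma)w$ with $\|w\|=1$ and $\alpha\ge0$, so that $\alpha^2=\zeta_k^{\mathsf T}\psi(M_k)\zeta_k$. We have $\Sigma w\in\mathcal O_k$ and $s:=w^{\mathsf T}\Sigma w\in[0,\chi]$. By (21),
$$\chi\ge w^{\mathsf T}(\zeta_k+\Sigma w)=\alpha(\chi'-s)+s.$$
Hence $\alpha\le(\chi-s)/(\chi'-s)\le\chi/\chi'$.

For the second, let $\mu_i$ be the eigenvalues of $M_k$, and put $\kappa_i=(\mu_i\psi(\mu_i))^{1/2}$. Then
$$\chi'=\sigma_0/\sqrt{\mu_i}+\sqrt{\mu_i}/\kappa_i\quad\text{for each }i.$$
Suppose $\sum_i\kappa_i^2\le1$. The geometric means of the $\mu_i$ and $\kappa_i$ then satisfy $\bar\mu\le\rho_1/d$ and $\bar\kappa\le d^{-1/2}$. Average the last display over $i$ and apply the arithmetic–geometric mean inequality to each term. This gives $\chi'\ge\sigma_0/\sqrt{\bar\mu}+\sqrt{d\bar\mu}$, contrary to (18) for $\chi'$ with $\beta=\sqrt{d\bar\mu}$. This proves (22).

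Let $\Phi$ be a primitive of $\psi$. It is concave, so Klein's inequality gives
$$\operatorname{tr}\Phi(M')-\operatorname{tr}\Phi(M)\le\operatorname{tr}\big(\psi(M)(M'-M)\big).$$
(To see this, take the scalar tangent inequality for each pair of eigenvalues of $M$ and $M'$, weight it by the squared inner product of the corresponding unit eigenvectors, and sum.)

Since $ka_k^2=\sqrt{k\log\log k}$, we have
$$M_{k+1}-M_k=\frac{\zeta_k\zeta_k^{\mathsf T}-M_k}{2k}+o(1/k),$$
uniformly under (19). Put $\delta=1-(\chi/\chi')^2>0$. By (22), for large $n_0$, $\operatorname{tr}\Phi(M_k)$ falls by at least $\delta/(4k)$ at each step within $\mathcal I_n$. The total fall is at least $\delta L(\log2)/4$. It is also at most $d$ times the oscillation of $\Phi$ on its interval, which is impossible for large $L$. ∎

The second lemma bounds how often nearby parameters can first violate a loss bound. Summing error probabilities over scales is an idea used in [13]. Shifting the parameter and integrating is the classical way to show that superefficiency is confined to a null set [15, Sec. 8.6].

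Fix a causal controller. For rational $\lambda>0$ and positive integers $k_0,L'$, define
$$\tau_\theta=\inf\{k\ge k_0:\Delta_\theta(y(k))>\lambda a_k^2\},\qquad\pi_n(\theta)=\mathbb P_\theta\big(2^{n-L'}\le\tau_\theta\le2^{n+L'}\big).$$
Let $\alpha_n=a_{2^n}$. Let $\mathcal G$ be the countable family of $C^1$ maps $\Theta\to\mathbb R^m$ of the forms
$$\theta\mapsto h_0,\qquad\theta\mapsto\|\phi(l(\theta))\|^2h_0-\phi(l(\theta))\phi(l(\theta))^{\mathsf T}h_0\qquad(h_0\in\mathbb Q^m).$$
At every $\theta$, those values $h(\theta)$, $h\in\mathcal G$, that are orthogonal to $\phi(l(\theta))$ are dense in $\phi(l(\theta))^\perp$.

**Lemma 4.** *Under Assumption 2, for almost every $\theta\in\Theta$ and all $h\in\mathcal G$, $\lambda$, $k_0$, $L'$,*
$$\sum_n\pi_n(\theta+\alpha_nh(\theta))<\infty.$$
*The finitely many terms whose argument is outside $\Theta$ are omitted.*

*Proof.* Each time belongs to at most $2L'+1$ windows, so $\sum_n\pi_n\le2L'+1$ everywhere. Let $\mathcal D\subset\Theta$ be a closed ball. For $n\ge n_1$, with $n_1$ large, the map $\theta\mapsto\theta+\alpha_nh(\theta)$ is injective on $\mathcal D$ and has Jacobian determinant at least $1/2$. Its image lies in a fixed, slightly larger ball $\mathcal D'\subset\Theta$. A change of variables gives
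$$\int_{\mathcal D}\sum_{n\ge n_1}\pi_n(\theta+\alpha_nh(\theta))\,d\theta\le2(2L'+1)\operatorname{vol}\mathcal D'.$$
Countably many balls cover $\Theta$, and there are countably many choices of $(h,\lambda,k_0,L')$. ∎

**Theorem 3.** *Let Assumption 2 hold, and let the $v(k)$ be i.i.d. $\mathcal N(0,\sigma^2)$. For every causal controller, and for Lebesgue almost every $\theta^*\in\Theta$ with $d(\theta^*)\ge1$,*
$$\Lambda\ge\Lambda^*(\rho)\ge2\sigma\sqrt d\qquad\text{almost surely}.$$

*Proof.* Let $\theta^*$ satisfy the conclusion of Lemma 4, and write $\mathbb P=\mathbb P_{\theta^*}$. Put $z_k=H^{1/2}(y(k)-r^*)$ and $U=H^{-1/2}V$. Suppose that $\mathbb P(\Lambda<\lambda_0)>0$ for some $0<\lambda_0<\Lambda^*(\rho)$. We derive a contradiction.

*Step 1: choice of constants.* If $\rho<\infty$, take $\rho_0>\rho$ close enough to $\rho$ that $\lambda_0<\Lambda^*(\rho_0)$. If $\rho=\infty$, take any finite $\rho_0>2\lambda_0$; the same inequality holds. By continuity, choose $\rho_1>\rho_0$, $\sigma_0<\sigma$, $\chi$ and a rational $\lambda$ so that (18) holds and $\lambda_0<\lambda<\chi^2/2$. Let $L$ be given by Lemma 3.

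For large $k_0$, the event
$$\mathcal A=\{\Delta_{\theta^*}(y(k))\le\lambda_0a_k^2\text{ for all }k\ge k_0\}$$
has positive probability. By Assumption 2 and (2), we may also arrange that $\|z_k\|\le\chi a_k$ on $\mathcal A$ for all $k\ge k_0$.

We have $\mathbb P(\mathcal A\cap\{R(k)>\rho_0ka_k^2\})\to0$. This is the definition of $\rho$ when $\rho<\infty$, and otherwise it follows from $\sum_{t<k}a_t^2\sim2ka_k^2$. Moreover, on $\mathcal A$,
$$\sum_{t<k}\|z_t\|^2=2R(k)+o(ka_k^2).$$
Let $\mathcal A_n$ be the part of $\mathcal A$ on which (19) holds. The sum above is increasing in $k$, so it suffices to control it on a geometric grid in $\mathcal I_n$ with ratio close to one. The size of this grid is bounded in $n$. Hence $\mathbb P(\mathcal A\setminus\mathcal A_n)\to0$.

Choose $\eta>0$ and $\kappa<1$ such that
$$\chi-\eta>\sqrt{2\lambda},\qquad(\sigma_0+\eta\sqrt{\rho_1})^2<\kappa\sigma^2.$$
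Choose a finite set $\mathcal G_0\subset\mathcal G$ with $\phi(r^*)^{\mathsf T}h(\theta^*)=0$ for all $h\in\mathcal G_0$, such that the vectors
$$e_h=H^{-1/2}D(r^*)^{\mathsf T}h(\theta^*)$$
approximate every point of $\{e\in U:\|e\|\le2\chi\}$ to within $2^{-L/4}\eta$.

*Step 2: an alternative whose bound is violated.* On $\mathcal A_n$, for large $n$, Lemma 3 supplies $k$ and $e$. Since $a_k\le\alpha_n\le2^{L/4}a_k$, some $h\in\mathcal G_0$ satisfies
$$\|\alpha_ne_h-a_ke\|\le\eta a_k.$$
Put $\theta'=\theta^*+\alpha_nh(\theta^*)$. Then $H^{1/2}(l(\theta')-r^*)=\alpha_ne_h+o(\alpha_n)$. Expanding about $l(\theta')$ and using (20), we obtain, for large $n$,
$$\Delta_{\theta'}(y(k))=\tfrac12\|z_k-\alpha_ne_h\|^2+o(a_k^2)>\lambda a_k^2.$$
Thus $\tau_{\theta'}\le k$.

The violation cannot come much earlier. Since $r^*$ maximises $J(\theta^*,\cdot)$, on $\mathcal A$ we have, for $t\ge k_0$,
$$\begin{aligned}\Delta_{\theta'}(y(t))&\le\Delta_{\theta^*}(y(t))+\alpha_nh(\theta^*)^{\mathsf T}\big(\phi(l(\theta'))-\phi(y(t))\big)\\&\le\lambda_0a_t^2+c\alpha_n(\alpha_n+a_t),\end{aligned}$$
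where $c$ is deterministic. For $t\le2^{n-L'}$, $\alpha_n/a_t\le2^{-L'/4}+o(1)$. Fixing $L'\ge L$ large enough therefore ensures $\tau_{\theta'}\ge2^{n-L'}$ for large $n$.

*Step 3: the alternative is hard to detect.* The difference between the two mean measurements is
$$\delta_t=\phi(y(t))^{\mathsf T}(\theta'-\theta^*)=\alpha_n\big(e_h^{\mathsf T}z_t+O(\|z_t\|^2)\big).$$
On each path in $\mathcal A$,
$$\alpha_n^2\sum_{t<k}\|z_t\|^4=O(\alpha_n^2\log k\,\log\log k)\to0.$$
By (19), (20) and the triangle inequality,
$$\Big(\sum_{t<k}\delta_t^2\Big)^{1/2}\le(\sigma_0+\eta\sqrt{\rho_1})\sqrt{2ka_k^4}+o(1).$$
Here $ka_k^4=\log\log k\sim\log n$.

For each fixed $n$ and $h\in\mathcal G_0$, with the corresponding $\theta'$ and $\delta_t$, define
$$\mathcal B_{n,h}=\Big\{2^{n-L'}\le\tau_{\theta'}\le2^{n+L'},\ \sum_{t<\tau_{\theta'}}\delta_t^2\le2\kappa\sigma^2\log n\Big\}.$$
We have shown that, on each path in $\mathcal A$ and for all large $n$, $\mathcal A_n$ implies one of these events. Consequently
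$$\liminf_n\sum_{h\in\mathcal G_0}\mathbb P(\mathcal B_{n,h})\ge\mathbb P(\mathcal A)>0.\tag{23}$$

*Step 4: change of measure.* Fix $n$ and $h$. The event $\mathcal B_{n,h}\cap\{\tau_{\theta'}=k\}$ is determined by the seed and the measurements before time $k$. For these data, the likelihood ratio of $\mathbb P_{\theta'}$ to $\mathbb P$ is
$$\exp\Big(\sigma^{-2}\sum_{t<k}\big(\delta_tv(t)-\tfrac12\delta_t^2\big)\Big),$$
where $v(t)=\mathcal J(t)-J(\theta^*,y(t))$. Let
$$Y=\sum_{t\le2^{n+L'}}\delta_tv(t)\,\mathbf 1\Big\{t<\tau_{\theta'},\ \sum_{i\le t}\delta_i^2\le2\kappa\sigma^2\log n\Big\}.$$
The coefficient of $v(t)$ is determined before $v(t)$ is drawn, so $\mathbb EY^2\le2\kappa\sigma^4\log n$. By Chebyshev's inequality, $Y\ge-(1-\kappa)\sigma^2\log n$ except on an event of probability $O(1/\log n)$.

On $\mathcal B_{n,h}$, we have $Y=\sum_{t<\tau_{\theta'}}\delta_tv(t)$. Off the exceptional event, the likelihood ratio at time $\tau_{\theta'}$ is therefore at least $1/n$. Hence
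$$\pi_n(\theta^*+\alpha_nh(\theta^*))\ge\frac1n\Big(\mathbb P(\mathcal B_{n,h})-O(1/\log n)\Big).$$
By (23), the sum over $n$ and $h\in\mathcal G_0$ diverges. This contradicts Lemma 4. ∎

**Corollary 1.** *Let Assumptions 2 and 3 hold, with i.i.d. $\mathcal N(0,\sigma^2)$ noise. For each controller below, the statement holds for almost every $\theta^*$ with $d\ge1$.*

*(a) The controller (16) has $\rho=\gamma\nu$ and $\Lambda=\Lambda^*(\gamma\nu)$ almost surely. With $\gamma=1$,*
$$\limsup_{k\to\infty}\sqrt{\frac{k}{\log\log k}}\,\big(J(\theta^*,r^*)-J(\theta^*,y(k))\big)=2\sigma\sqrt d\quad\text{almost surely}.$$

*(b) Any causal controller with $\rho\le\gamma\nu$ has $\Lambda\ge\Lambda^*(\gamma\nu)$ almost surely.*

*(c) Any causal controller with $\mathbb ER(k)=O(\sqrt k)$ has $\Lambda=\infty$ almost surely.*

*Proof.* Combine Theorems 2 and 3, noting that $\Lambda^*$ is nonincreasing. In (c), Markov's inequality gives $\rho=0$. ∎

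**Remark 3.** The exceptional set cannot be removed: a controller that simply regulates to $l(\theta_0)$ beats the bound at $\theta_0$. Theorem 3 uses only the causality of the plant, so it also applies when the operating point can be set directly.

## VI. Application to MPPT

In [1], photovoltaic power is modelled as a polynomial in the voltage $y$, and the voltage follows a single integrator. Take $\phi_0=0$ and $\phi(y)=[1,y,\dots,y^{2n}]^{\mathsf T}$ with $n\ge1$. Let $\Theta$ consist of the polynomials with negative leading coefficient and everywhere negative second derivative. This set is open, and Assumption 2 holds.

The vectors $\phi(y)$ and $\phi'(y)$ are independent for every $y$, so $d=1$ for every degree. With $\gamma=1$, Theorem 2 gives, almost surely,
$$\limsup_k\frac{\text{power loss at time }k}{\sqrt{\log\log k/k}}\le2\sigma,\qquad\limsup_k\frac{|y(k)-r^*|}{(\log\log k/k)^{1/4}}\le2\sqrt{\frac{\sigma}{|J''(\theta^*,r^*)|}}.$$
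For Gaussian noise and almost every power curve in $\Theta$, both are equalities and no causal controller does better. The optimal constant for the power loss depends on the noise level alone.

By contrast, the numerical example of [1] has $J=2y-\theta y^2$ with $\theta>0$, and there $d=0$. Theorem 2 gives exact convergence with loss $o(a_k^2)$. The optimal rate when $d=0$ is not determined here.

## VII. Conclusion

Under Assumptions 1–3, a redesigned reference generator achieves exact convergence for linear plants without persistent excitation, with pathwise constant at most $2\sigma\sqrt d$. For Gaussian noise and almost every parameter with $d\ge1$, this constant is optimal, and one design parameter traces the whole optimal trade-off between pathwise and cumulative loss. It remains open whether a gradient DCEE law without explicit probing can attain these limits.
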